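\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{obs}{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LW}{\mathrm{LW}}

\title{GSP Beyond One Parameter --- A Truthful Constant-Factor Auction for Value Maximizers in Every Finite Domain with Throttling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A value maximizer wants as much value as her return-on-investment constraint allows. The generalized second price (GSP) auction is truthful and efficient for such bidders, provided that each is described by one number. When bidders hold a separate private value for every outcome, the known truthful auctions lose a factor polynomial in the number of bidders or items.

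We show that the loss is only a constant if the seller can {\em throttle}, that is, deliver a fraction of each bidder's allocation. For every finite set of outcomes and arbitrary nonnegative private valuations, without budgets, we give a distribution over truthful auctions that charge GSP prices and earn at least $1/16$ of the optimal welfare in expected revenue. For indivisible goods the throttle is a lottery, and the auction is truthful in expectation. If outcomes can also be time-shared, a variant that is truthful in expectation handles private budgets and earns $1/160$ of the optimal liquid welfare. In these results, spending constraints must hold in every realization. The auctions rely on exact optimization and are not claimed to run in polynomial time.
\end{abstract}

\section{Introduction}\label{sec:intro}

Wilkens, Cavallo, and Niazadeh~\cite{wcn17} explained the success of the generalized second price (GSP) auction by changing the model of the bidder. Advertisers, they argued, maximize value subject to a return-on-investment (ROI) constraint, and for these {\em value maximizers} GSP is truthful~\cite{ampp09}. They went on to define GSP as the auction that maximizes total value and is truthful for value maximizers, and they showed that it exists in every single-parameter domain. Their purpose was to carry GSP into markets with richer ads, where platforms had been turning to the Vickrey-Clarke-Groves (VCG) mechanism.

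Rich markets are rarely single-parameter, however. An advertiser may privately value a video and a text link quite differently, and the same goes for two queries or two audiences. For profit maximizers, VCG handles all such preferences at once. Value maximizers have had no comparable auction. Exact efficiency is incompatible with truthfulness~\cite{fb16}. The greedy auctions that remain truthful on unrestricted domains lose a factor of $\Theta(n)$ with $n$ bidders~\cite{wcnt18}, and the best guarantee we know of for general combinatorial auctions with $m$ items loses a factor of order $\sqrt m$~\cite{fb16}.

This paper gives one auction that works in every finite domain and loses a constant factor. It needs the seller to be able to {\em throttle}: having chosen an outcome, she may give each bidder only a fraction of it. An ad platform does this when it shows an ad on part of the eligible traffic. A seller of indivisible goods does it by delivering a bundle with some probability. With throttling, we prove the following.

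\begin{itemize}
\item For arbitrary private valuations and ROI targets, and no budgets, there is a distribution over truthful auctions whose expected welfare and revenue are at least $1/16$ of the first best (Theorem~\ref{thm:main}). Each bidder pays the GSP price, the least bid that keeps her allocation. For combinatorial auctions with indivisible items and arbitrary complements, this gives a $16$-approximation that is truthful in expectation (Corollary~\ref{cor:ca}).
\item A constant loss is unavoidable. No truthful auction guarantees more than $12/13$ of the optimal welfare (Proposition~\ref{prop:lower}).
\item If the seller can also split traffic among outcomes, budgets may be private too. An auction that is truthful in expectation earns $1/160$ of the optimal liquid welfare, with no large-market assumption (Theorem~\ref{thm:budget}).
\end{itemize}

Welfare is measured throughout in willingness to pay, and a bidder insists on her spending constraints for every realization of the auction's coins. For bidders without budgets who enforce ROI only on average over the coins, we obtain the weaker factor $O(\log n)$, using split traffic (Proposition~\ref{prop:det}).

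\subsection{Advertisers with Many Values}

The difficulty is already present with two outcomes.

\begin{example}\label{ex:two}
A page shows either one large ad of bidder 1 or a small ad of each of bidders 1 and 2. The large ad is worth $1$ to its owner and each small ad is worth $2/3$. Showing the small ads is efficient. But bidder 1 can claim that her small ad is worthless, and an efficient auction will then show her large one. No price deters her, since she is happy to pay anything up to $1$.
\end{example}

\paragraph{Paying in Traffic}
Money stops a value maximizer from overstating her values, but it does little to stop her from hiding them. We therefore make her pay her VCG externality in traffic. The simplest version picks the efficient outcome, throttles each bidder until her value equals her marginal contribution to welfare, and charges her that value. Unfortunately this fails in a close race: if two bidders want the same item equally, both get nothing. Substituting another mechanism for VCG does not give a constant either, because the utility that truthful mechanisms leave to profit maximizers can be a factor $\Omega(\log n)$ below the optimal welfare~\cite{hr08}.

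\paragraph{Scores}
The same construction works if each bidder's values first pass through a {\em score} $g$, an increasing function such that $g(z)$ is convex in $\ln z$. A bidder whose marginal contribution to the total score is $\delta$ then receives value about $g^{-1}(\delta)$. If $g$ is tiny up to some point $w$ and steep after it, a tiny margin is enough to secure the value $w$. The drawback is that such a score nearly ignores values below $w$, and we do not know the scale of any bidder's values.

\paragraph{Random Ladders}
We give each bidder a random score with steps, or {\em rungs}, spread over all scales. Each rung has a random handicap. In a close race the winning rung tends to have a small handicap, and with probability at least one half its margin is at least as large as that handicap. So a rung with a small handicap erases the rungs just below it, until that margin is enough. Small handicaps are rare, so most rungs survive and the score remains linear in expectation.

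\subsection{Related Work}

The closest work concerns value maximizers with general valuations. Wilkens, Cavallo, Niazadeh, and Taggart~\cite{wcnt18} show that greedy rules applied to monotone transformations of the bids are truthful, with welfare ratio $\Theta(n)$. Fadaei and Bichler~\cite{fb16} show that deterministic truthful auctions of indivisible items cannot guarantee more than $1/n$ of the first-best revenue; Example~\ref{ex:two} is the manipulation they use to rule out exact optimality. They also adapt the auction of Dobzinski, Nisan, and Schapira~\cite{dns12} to get a universally truthful, polynomial-time $O(\sqrt m)$-approximation. These mechanisms do not throttle. Our improvement on them uses throttling and gives up polynomial time.

Constant factors are known for restricted valuations. With private values, budgets, and ROI targets, Lu, Xu, and Zhang~\cite{lxz23} obtain a constant fraction of the first-best revenue for a single item and for unit-demand bidders. They do the same for additive bidders and divisible items under a large-market assumption, and leave more general valuations for future work. Other papers take valuations to be public and only financial constraints to be private~\cite{bdmmz22,lsw26}. A separate literature, beginning with~\cite{abm19}, bounds the welfare of equilibria of standard auctions among value maximizers.

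Several of our tools come from elsewhere. Discarding part of an allocation to imitate a VCG payment is the idea of the partial allocation mechanism of Cole, Gkatzelis, and Goel~\cite{cgg13}. If every bidder had a single rung, our throttle would essentially be theirs. In their work the bidders' weights are fixed by the designer, whereas approximating welfare requires eliciting them, which is what the ladder does. Logarithmic bounds for burnt payments are due to Hartline and Roughgarden~\cite{hr08} and, in general domains, Fotakis et al.~\cite{fttz16}; Proposition~\ref{prop:det} is in their spirit. Randomly shifted geometric grids appear in consensus estimates~\cite{gh03}, and our way of bounding a winner's margin resembles the proof of the isolation lemma~\cite{mvv87}.

\section{Model and Preliminaries}\label{sec:prelim}

There are $n$ bidders and a finite set $\Out$ of outcomes. Bidder $i$ has an arbitrary private valuation $v_i:\Out\to\mathbb R_{\ge0}$. An {\em allocation} consists of an outcome $o$ and a throttle $q_i\in[0,1]$ for each bidder. Bidder $i$ then receives value $u_i=q_iv_i(o)$ and makes a total payment $p_i$. She may also have a private budget $B_i\in(0,\infty]$. Outside Section~\ref{sec:budget} we take $B_i=\infty$.

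We use the preferences of~\cite{wcn17}, including their rule for ties.

\begin{definition}
A result $(u_i,p_i)$ is {\em acceptable} if $p_i\le\min\{u_i,B_i\}$. A {\em value maximizer} prefers acceptable results to unacceptable ones. Among acceptable results she prefers a higher value and, at equal value, a lower payment.
\end{definition}

Private ROI targets are covered by this definition. A bidder with valuation $\tilde v_i$ who requires ROI at least $\gamma_i$ has the same preferences as a value maximizer with $v_i=\tilde v_i/(1+\gamma_i)$, as noted in~\cite{wcn17}. We always work with these rescaled values. The benchmark
\[\OPT=\max_{o\in\Out}\sum_i v_i(o)\]
is then both the optimal welfare and the first-best revenue, the most that a fully informed seller could collect.

\paragraph{Auctions and Truthfulness}
An auction maps reported valuations $b_1,\dots,b_n$ (and reported budgets, if any) to an allocation and payments.

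\begin{definition}
A deterministic auction is {\em truthful} if, whatever the others report, a bidder's true report gives her an acceptable result and no other report gives her a result she prefers. A {\em universally truthful} auction is a distribution over truthful auctions.
\end{definition}

\begin{definition}\label{def:tie}
A randomized auction is {\em truthful in expectation} if the following holds whatever the others report. A bidder's true report gives her an acceptable result almost surely. Any other report that does so gives her either a smaller expected value, or the same expected value and no smaller expected payment.
\end{definition}

Universal truthfulness implies truthfulness in expectation.

\begin{remark}
A throttled allocation counts as deterministic here, just as a click probability does in~\cite{wcn17}. If the throttle is carried out by tossing a coin, bidders are assumed to evaluate that coin by its expected value.
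\end{remark}

\paragraph{Time-Sharing}
In Section~\ref{sec:general} the seller may also split traffic among outcomes. She then chooses a point $x$ of the simplex $\Delta(\Out)$, and bidder $i$ receives $q_iv_i(x)$, where $v_i(x)=\sum_o x(o)v_i(o)$. Divisible goods with additive values are a special case. Whenever we maximize over $\Out$ or $\Delta(\Out)$, ties are broken lexicographically.

\section{Throttling is Enough}\label{sec:main}

\begin{theorem}\label{thm:main}
For every finite outcome set with throttling, there is an auction that is universally truthful for value maximizers without budgets and whose expected welfare and expected revenue are at least $\OPT/16$ on every valuation profile.
\end{theorem}

We note a consequence before giving the proof.

\begin{corollary}\label{cor:ca}
For combinatorial auctions with indivisible items and value maximizers without budgets, with arbitrary nonnegative valuations that vanish on the empty bundle, there is an auction that is truthful in expectation and has expected welfare and revenue at least $\OPT/16$.
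\end{corollary}

To see this, let $\Out$ be the set of assignments of items. With probability $q_i$, deliver bidder $i$'s bundle and charge her $p_i/q_i$; otherwise give and charge her nothing. Her result is almost surely acceptable exactly when $p_i\le q_iv_i(o)$, and her expected value and payment are unchanged.

\subsection{Score Auctions are Truthful}

\begin{definition}
A {\em score} is a continuous increasing bijection $g:[0,\infty)\to[0,\infty)$ such that $s\mapsto g(e^s)$ is convex.
\end{definition}

Let $\varphi(t)=1-\frac1{100(1+t)}$ for $t\ge0$. This function is strictly increasing and takes values in $[0.99,1)$. Its only role is to stop a bidder from getting the same value at a lower price.

\begin{definition}\label{def:auction}
The {\em score auction} with scores $g_1,\dots,g_n$ runs as follows.
\begin{enumerate}
\item Choose an outcome $o^*$ maximizing $\sum_j g_j(b_j(o))$.
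\item For each bidder $i$, define her externality, margin, and level by
\begin{gather*}
h_i(o)=\max_{o'}\sum_{j\ne i}g_j(b_j(o'))-\sum_{j\ne i}g_j(b_j(o)),\\
\delta_i=g_i(b_i(o^*))-h_i(o^*),\qquad t_i=g_i^{-1}(\delta_i).
\end{gather*}
\item Charge $p_i=\varphi(t_i)t_i$ and set $q_i=p_i/b_i(o^*)$, with $q_i=0$ if $b_i(o^*)=0$.
\end{enumerate}
\end{definition}

The function $h_i$ has minimum $0$ and depends on neither $b_i$ nor $g_i$. By the choice of $o^*$,
\begin{equation}\label{eq:margin}
\delta_i=\max_o\big[g_i(b_i(o))-h_i(o)\big].
\end{equation}
Hence $0\le\delta_i\le g_i(b_i(o^*))$, so $0\le t_i\le b_i(o^*)$ and $q_i\in[0,1]$. A truthful bidder receives value exactly $p_i$, so welfare equals revenue.

\begin{lemma}\label{lem:scale}
Let $g$ be a score, let $h\ge0$, and put $t(z)=g^{-1}(g(z)-h)$ whenever $g(z)\ge h$. If $t(z)>0$ and $c\ge1$, then $t(cz)\ge c\,t(z)$.
\end{lemma}
\begin{proof}
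Let $u=t(z)$, so $0<u\le z$. Convexity of $g(e^s)$ gives $g(cz)-g(cu)\ge g(z)-g(u)=h$. Thus $g(cu)\le g(cz)-h$.
\end{proof}

\begin{theorem}\label{thm:truthful}
Every score auction is truthful for value maximizers without budgets.
\end{theorem}
\begin{proof}
Fix a bidder and the other reports, and drop her index. Let $t$ be her level when she reports her true valuation $v$. She then receives and pays $\varphi(t)t$, which is acceptable.

Suppose that a report $b$ leads to outcome $o$, level $t'$, and an acceptable result. If $t'=0$, she receives and pays nothing, which is no improvement. Otherwise let $c=v(o)/b(o)$. She pays $\varphi(t')t'$ and receives $c\,\varphi(t')t'$, so acceptability means $c\ge1$. By Lemma~\ref{lem:scale} and~\eqref{eq:margin},
\[t'\le ct'\le g^{-1}\big(g(v(o))-h(o)\big)\le t.\]
Her value is therefore at most $\varphi(t')t\le\varphi(t)t$. Equality requires $t'=t$, and then her payment is also unchanged.
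\end{proof}

The prices follow the folklore GSP rule that~\cite{wcn17} justified for one parameter.

\begin{obs}
If $q_i>0$, the unit price $p_i/q_i=b_i(o^*)$ is the least bid on $o^*$ with which bidder $i$ can obtain the allocation $(o^*,q_i)$.
\end{obs}

Indeed, when $o^*$ is chosen, a bid of $z$ on it yields the throttle $\varphi(t(z))\,t(z)/z$, where $t(z)$ is as in Lemma~\ref{lem:scale} with $h=h_i(o^*)$. By that lemma the throttle is strictly increasing in $z$ wherever it is positive.

\subsection{Random Ladders}

For integers $d\ge1$ let $r_d=3d\,e^{-3d}$. Then
\begin{equation}\label{eq:live}
\prod_{d\ge1}(1-r_d)\ \ge\ 1-\sum_{d\ge1}r_d\ =\ 1-\frac{3e^{-3}}{(1-e^{-3})^2}\ >\ \frac56.
\end{equation}

\begin{definition}
A {\em ladder} consists of an offset $\theta$ and handicaps $(\eta_k)_{k\in\mathbb Z}$, all independent and uniform on $[0,1]$. Its {\em rung} $k$ has weight, threshold, and curve
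\[w_k=e^{3(k+\theta)},\qquad a_k=w_ke^{\eta_k},\qquad \ell_k(z)=w_k\ln(z/a_k),\]
with $\ell_k(0)=-\infty$. Rung $k$ is {\em live} if $\eta_{k+d}\ge r_d$ for all $d\ge1$. The {\em ladder score} is given by $g(0)=0$ and
\[g(z)=\max\{\ell_k(z): k\text{ live}\}\qquad(z>0).\]
\end{definition}

Each rung is live with probability more than $5/6$, by~\eqref{eq:live}. The ergodic theorem for the i.i.d.\ sequence $(\eta_k)$ then shows that almost surely there are arbitrarily low live rungs. We discard the null event on which this fails.

For each $z>0$ some live curve is therefore positive at $z$. On a compact subset of $(0,\infty)$, all sufficiently high curves are negative and the low curves tend to $0$ uniformly. So $g$ is locally a maximum of finitely many curves, and it is continuous, strictly increasing, unbounded, and convex in $\ln z$. It is also continuous at $0$, because $w\ln(z/w)\le z/e$ for all $w>0$. Thus $g$ is a score.

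The auction of Theorem~\ref{thm:main} is the score auction with an independent ladder for each bidder. We need three properties of ladders.

\begin{lemma}\label{lem:ladder}
The ladder score satisfies the following.
\begin{enumerate}
\item[(a)] $g(w_k)\le\eta_kw_k$ for every $k$.
\item[(b)] For every $c>0$, the function $z\mapsto g(cz)/c$ has the same distribution as $g$.
\item[(c)] For $z>0$, let $k$ be the rung with $1\le\ln(z/w_k)<4$. Put $T(z)=\ell_k(z)$ if $k$ is live and $T(z)=0$ otherwise. Then $0\le T(z)\le\min\{g(z),4w_k\}$ and $\E[T(z)]\ge0.13\,z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $j\ge k$, then $\ell_j(w_k)\le0$. If $j=k-d$ is live with $d\ge1$, then $\eta_k\ge r_d$, and so $\ell_j(w_k)\le w_j\ln(w_k/w_j)=r_dw_k\le\eta_kw_k$.

(b) The function $g(cz)/c$ is the score obtained by dividing every weight and threshold by $c$. This shifts $\theta$ by a constant modulo $1$ and shifts the indices of the handicaps by an integer that depends only on $\theta$ and $c$. The joint distribution is unchanged.

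(c) The index $k$ and the number $y=\ln(z/w_k)$ depend only on $\theta$, and $y$ is uniform on $[1,4)$. We have $\ell_k(z)=w_k(y-\eta_k)=ze^{-y}(y-\eta_k)$, which gives the pointwise bounds. Given $\theta$, whether $k$ is live is independent of $\eta_k$. Hence
\[\E[T(z)]\ \ge\ \frac56\cdot\frac z3\int_1^4\Big(y-\frac12\Big)e^{-y}\,dy\ =\ \frac5{12}\big(e^{-1}-3e^{-4}\big)z\ >\ 0.13\,z.\qedhere\]
\end{proof}

\subsection{A Constant Fraction of the First Best}

The next lemma is the heart of the argument. Whatever competition a bidder faces, her expected level is at least half of her expected score in the chosen outcome.

\begin{lemma}\label{lem:key}
Fix $v,h:\Out\to\mathbb R_{\ge0}$ with $\min_o h(o)=0$, and let $g$ be a ladder score. Let
\[\delta(g)=\max_o\,[g(v(o))-h(o)],\]
let $o^*$ be a maximizer chosen measurably, and put $z=v(o^*)$ and $t=g^{-1}(\delta(g))$. Then
\[\E[t]\ \ge\ \tfrac12\,\E[g(z)].\]
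\end{lemma}
\begin{proof}
We may assume that $v$ is not identically zero. If $z>0$, let $\kappa$ be the highest live rung with $\ell_\kappa(z)=g(z)$ and put $W=w_\kappa$. If $z=0$, put $W=0$. The quantities $W$, $t$, $g(z)$, and $\delta(g)$ all lie in $[0,\max_o v(o)]$. We prove that $\E[W]\ge\E[g(z)]$ and that $\E[t]\ge\E[W]/2$.

\medskip
{\em The weight covers the score.} Fix $c\in(0,1)$ and let $g^c(\cdot)=g(c\,\cdot)/c$. We have $g(cz)\ge g(z)+W\ln c$: for $z>0$ the right side equals $\ell_\kappa(cz)$, and for $z=0$ both sides vanish. Evaluating the maximum that defines $\delta(g^c)$ at $o^*$ gives
\[\delta(g^c)\ \ge\ \frac{g(z)+W\ln c}{c}-h(o^*)\ =\ \delta(g)+\frac{(1-c)g(z)+W\ln c}{c}.\]
By Lemma~\ref{lem:ladder}(b), $\delta(g^c)$ and $\delta(g)$ have the same expectation. Therefore
\[\E[W]\ \ge\ \frac{1-c}{\ln(1/c)}\,\E[g(z)],\]
and letting $c\to1$ gives $\E[W]\ge\E[g(z)]$.

\medskip
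{\em The level covers half of the weight.} Define the margin of rung $k$ by
\[D_k=\max_o\,[\ell_k(v(o))-h(o)]=A_k-w_k\eta_k,\]
where $A_k=\max_o[w_k\ln(v(o)/w_k)-h(o)]$ is finite and depends only on $\theta$. Given $\theta$, the $D_k$ are independent and continuously distributed, so almost surely they are distinct and nonzero. Let $\mathcal E_k$ be the event that $k$ is live, $D_k>0$, and $D_k>D_j$ for every other live $j$. These events are disjoint.

Every live $j$ has $D_j\le\delta(g)$. If $z>0$, then $D_\kappa=\delta(g)\ge0$, so $\mathcal E_\kappa$ holds almost surely. It follows that
\begin{equation}\label{eq:W}
\E[W]\ \le\ \sum_k\E\big[w_k\mathbf 1_{\mathcal E_k}\big].
\end{equation}

Fix $k$, and condition on $\theta$ and on all handicaps other than $\eta_k$. Lowering $\eta_k$ raises $D_k$ and leaves every other $D_j$ unchanged. It does not affect which rungs $j\ge k$ are live, and it can only shrink the set of live rungs below $k$. So the values of $\eta_k$ for which $\mathcal E_k$ holds form an initial interval of $[0,1]$. Let $\tau$ be its length and suppose $\tau>0$.

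Since $D_k>0$ throughout this interval, $A_k\ge w_k\tau$. Whenever $\eta_k\le\tau/2$, the event $\mathcal E_k$ holds and
\[\delta(g)\ \ge\ D_k\ \ge\ w_k(\tau-\eta_k)\ \ge\ w_k\eta_k\ \ge\ g(w_k),\]
where the last step is Lemma~\ref{lem:ladder}(a). Thus $t\ge w_k$ on at least half of the interval, and
\[\E\big[t\,\mathbf 1_{\mathcal E_k}\big]\ \ge\ \tfrac12\,\E\big[w_k\mathbf 1_{\mathcal E_k}\big].\]
Summing over $k$ and using~\eqref{eq:W} gives $\E[t]\ge\E[W]/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The ladders are drawn independently of the reports, so the auction is universally truthful by Theorem~\ref{thm:truthful}.

Suppose that all bidders report truthfully. Conditioning on the ladders of the bidders other than $i$ fixes $h_i$, so Lemma~\ref{lem:key} and~\eqref{eq:margin} give $\E[t_i]\ge\frac12\E[g_i(v_i(o^*))]$. Let $o^\circ$ attain $\OPT$. By the choice of $o^*$ and Lemma~\ref{lem:ladder}(c),
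\[\E\Big[\sum_it_i\Big]\ \ge\ \frac12\,\E\Big[\sum_ig_i(v_i(o^*))\Big]\ \ge\ \frac12\,\E\Big[\sum_ig_i(v_i(o^\circ))\Big]\ \ge\ 0.065\,\OPT.\]
Welfare and revenue both equal $\sum_i\varphi(t_i)t_i$, and $0.99\cdot0.065>1/16$.
\end{proof}

Once the scores are drawn, the auction solves $n+1$ welfare maximization problems, as VCG does, with $g_j(b_j(\cdot))$ in place of $b_j(\cdot)$.

\subsection{Some Loss is Necessary}

The definition of GSP in~\cite{wcn17} asks for both efficiency and truthfulness. Beyond one parameter, truthful auctions cannot even come arbitrarily close to efficiency.

\begin{proposition}\label{prop:lower}
With two bidders and two outcomes, no auction that is truthful in expectation guarantees expected welfare $c\cdot\OPT$ for any $c>12/13$, even with throttling and time-sharing.
\end{proposition}
\begin{proof}
Suppose that an auction guarantees $c\cdot\OPT$. List values in the order (large ad, small ads) of Example~\ref{ex:two}, and fix $v_2=(0,2/3)$.

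Let $u$ be bidder 1's expected value when $v_1=(1,0)$. The first outcome has expected share at least $u$, so $c\le u+\frac23(1-u)$. That is, $1-u\le3(1-c)$.

Now let $v_1=(1,2/3)$, and let $\sigma$ be the expected share of the second outcome. Reporting $(1,0)$ would give bidder 1 an almost surely acceptable result and expected value at least $u$. Truthfulness thus requires $1-\sigma/3\ge u$, so $\sigma\le9(1-c)$. Here $\OPT=4/3$ and the expected welfare is at most $1+\sigma/3$. Hence $4c/3\le1+3(1-c)$, which gives $c\le12/13$.
\end{proof}

\section{The Auction Generalized}\label{sec:general}

In this section the seller can time-share as well as throttle.

\subsection{Private Budgets}\label{sec:budget}

With budgets, the first-best revenue is the optimal {\em liquid welfare}~\cite{dpl14},
\[\LW=\max_{x\in\Delta(\Out)}\sum_i\min\{B_i,v_i(x)\}.\]

\begin{theorem}\label{thm:budget}
For every finite outcome set with throttling and time-sharing, there is an auction that is truthful in expectation for value maximizers with private valuations and private budgets and whose expected revenue is at least $\LW/160$.
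\end{theorem}

The plan is to treat rungs like the slots of GSP. Each rung gets a price, higher rungs deliver more value, and a bidder wants the highest rung she can afford. Maximizing the total score does not always select that rung. We will show that it selects each rung often enough that we can restore the right distribution by rejection sampling.

\paragraph{Rungs as Slots}
We write $(v_i,B_i)$ for the reports. Draw an independent ladder for each bidder. Say that her rung $k$ is {\em within budget} if its price $\varphi(w_k)a_k$ is at most $B_i$. Let $G_i(0)=0$, and for $z>0$ let $G_i(z)$ be the maximum of $\ell_k(z)$ over her rungs that are live and within budget. All sufficiently low rungs are within budget, so $G_i$ is a score. Let $x^*$ maximize $\sum_iG_i(v_i(x))$ over $\Delta(\Out)$. Define $h_i$ on $\Delta(\Out)$ as in Definition~\ref{def:auction}, using the scores $G_j$.

Fix a bidder and drop her index. Let $z=v(x^*)$. As in~\eqref{eq:margin},
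\[\delta:=G(z)-h(x^*)=\max_x\,[G(v(x))-h(x)]\ \ge\ 0.\]
If $z>0$, her {\em selected rung} $\kappa$ is the highest rung that is live, is within budget, and has $\ell_\kappa(z)=G(z)$. If $z=0$, no rung is selected. For every $k$ define
\[V_k=\max_x\ v(x)e^{-h(x)/w_k},\qquad D_k=\max_x\,[\ell_k(v(x))-h(x)]=w_k\ln(V_k/a_k).\]
The sequence $V_k$ is nondecreasing and bounded. Call rung $k$ {\em affordable} if it is within budget and $a_k\le V_k$, whether or not it is live. Let $K$ be the highest affordable rung. If there is none, put $K=-\infty$ and $w_K=V_K=0$.

If a rung $\kappa$ is selected, then $\ell_\kappa\le G$ implies that $D_\kappa=\delta\ge0$ and that $x^*$ attains $D_\kappa$. Consequently
\begin{equation}\label{eq:selected}
\kappa\le K\qquad\text{and}\qquad v(x^*)e^{-h(x^*)/w_\kappa}=V_\kappa.
\end{equation}

Let $\mathcal F$ consist of the bidder's own offset and the other bidders' ladders. For fixed reports, $\mathcal F$ determines $h$ and all $w_k$ and $V_k$. Let $s_k$ be the number
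\[\ln\frac{\min\{V_k,\ B/\varphi(w_k)\}}{w_k}\]
truncated to the interval $[0,1]$. Almost surely, rung $k$ is affordable exactly when $\eta_k\le s_k$, and $s_k=0$ for all large $k$. Define
\[\pi_k=\Pr[K=k\mid\mathcal F]=s_k\prod_{j>k}(1-s_j),\qquad \rho_k=\Pr[\kappa=k\mid\mathcal F].\]

\begin{lemma}\label{lem:dominate}
For every $k$, $\rho_k\ge\frac38\pi_k$.
\end{lemma}
\begin{proof}
Assume $\pi_k>0$, so $s_k>0$. Consider the event that $\eta_k<0.45\,s_k$ and $\eta_{k+d}>\max\{s_{k+d},r_d\}$ for all $d\ge1$. By~\eqref{eq:live}, its probability given $\mathcal F$ is at least
\[0.45\,s_k\prod_{d\ge1}(1-s_{k+d})(1-r_d)\ \ge\ 0.45\cdot\tfrac56\,\pi_k\ =\ \tfrac38\,\pi_k.\]
We show that $\kappa=k$ on this event.

Rung $k$ is live and affordable. With $L=\ln(V_k/w_k)\ge s_k$, we have
\[D_k=w_k(L-\eta_k)>0.55\,Lw_k>0.\]
No higher rung is affordable, so every higher rung $j$ within budget has $D_j<0$. A lower live rung $j=k-d$ has $r_d\le\eta_k$ and $V_j\le V_k$, so
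\[D_j\ \le\ w_j\ln(V_k/w_j)\ =\ w_k\big(e^{-3d}L+r_d\big)\ \le\ w_k(0.05L+\eta_k)\ <\ 0.5\,Lw_k.\]
Since $\delta\ge D_k>0$, we have $z>0$, so a rung $\kappa$ is selected. It is live, is within budget, and has $D_\kappa=\delta\ge D_k$. Only $k$ meets these conditions.
\end{proof}

\begin{definition}
The {\em budgeted ladder auction} chooses $x^*$ and treats each bidder as follows.
\begin{enumerate}
\item If her selected rung is $k$, serve her with probability $3\pi_k/(8\rho_k)$, read as $0$ if $\rho_k=0$.
\item If she is served, set $q=\varphi(w_k)e^{-h(x^*)/w_k}$ and charge $p=\varphi(w_k)w_ke^{\xi}$, where $\xi$ is drawn afresh and uniformly from $[0,s_k]$.
\item If she has no selected rung or is not served, set $q=p=0$.
\end{enumerate}
\end{definition}

Step 1 is well defined by Lemma~\ref{lem:dominate}, and $q\le1$ because $h\ge0$.

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
Given $\mathcal F$, the bidder is served at rung $k$ with probability exactly $\frac38\pi_k$. Also, given $\mathcal F$ and $K=k$, the handicap $\eta_k$ is uniform on $[0,s_k]$. So, for any report, her rung and payment are distributed as in the following {\em slot experiment}: draw the handicaps and, with independent probability $3/8$, serve her at the highest rung $K$ affordable under that report, if there is one, at the price $\varphi(w_K)a_K$.

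\medskip
{\em Truthfulness.} Let $V_k$, $s_k$, and $K$ refer to her true type. By~\eqref{eq:selected}, a truthful bidder served at rung $k$ receives $\varphi(w_k)V_k$. In that case $s_k>0$, so her payment is at most $\min\{\varphi(w_k)V_k,B\}$ and her result is acceptable.

Consider another report, with corresponding quantities $s'_k$, $\pi'_k$, and $K'$, whose result is almost surely acceptable. Her report affects neither $\mathcal F$ nor $h$. Hence, when she is served at rung $k$, her true value is at most $\varphi(w_k)V_k$, by the definition of $V_k$. If $\pi'_k>0$, she is charged amounts arbitrarily close to $\varphi(w_k)w_ke^{s'_k}$ with positive conditional probability. Acceptability therefore forces, for almost every $\mathcal F$,
\[s'_k\le s_k\quad\text{whenever }\pi'_k>0.\]

Run the slot experiments for the two reports with the same handicaps and the same coin. Almost surely, either $K'=-\infty$, or $\pi'_{K'}>0$ and $\eta_{K'}\le s'_{K'}\le s_{K'}$. In both cases $K'\le K$. Her expected value from the other report is thus at most
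\[\tfrac38\,\E[\varphi(w_{K'})V_{K'}]\ \le\ \tfrac38\,\E[\varphi(w_K)V_K],\]
and the right side is her truthful expected value. If $K'<K$, then $V_K>0$ and $\varphi(w_{K'})V_{K'}<\varphi(w_K)V_K$. So equality requires $K'=K$ almost surely, and then the two expected payments agree.

\medskip
{\em Revenue.} By the slot experiment, the expected revenue is at least $\frac38\cdot0.99\sum_i\E[w_{K_i}]$, where $w_{K_i}$ is the weight of bidder $i$'s highest affordable rung. Let $x^\circ$ attain $\LW$ and put $x'=\frac15x^*+\frac45x^\circ$. Optimality of $x^*$ gives
\begin{equation}\label{eq:opt}
\sum_i\big[G_i(v_i(x'))-G_i(v_i(x^*))\big]\ \le\ 0.
\end{equation}

Fix a bidder, and let $z'=v(x')$ and $\mu=\frac45\min\{B,v(x^\circ)\}$. Then $z'\ge\max\{z/5,\mu\}$. Let $T$ be as in Lemma~\ref{lem:ladder}(c), with $T(0)=0$. We claim that
\begin{equation}\label{eq:gain}
G(z')-G(z)\ \ge\ T(\mu)-5.61\,w_K-0.008\,\mu.
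\end{equation}
If $z>0$, then $G(z')\ge\ell_\kappa(z/5)=G(z)-w_\kappa\ln5$. By~\eqref{eq:selected} this gives
\begin{equation}\label{eq:loss}
G(z')-G(z)\ \ge\ -1.61\,w_K,
\end{equation}
which also holds if $z=0$. This proves the claim when $\mu=0$.

Suppose $\mu>0$, and let $k$ be the rung with $1\le\ln(\mu/w_k)<4$. It is within budget, because $a_k\le ew_k\le\mu\le B$. Hence $G(z')\ge G(\mu)\ge T(\mu)$. If $K\ge k$, then $T(\mu)\le4w_K$, and~\eqref{eq:gain} follows from~\eqref{eq:loss}.

If $K<k$, it suffices to show that $G(z)\le5w_K+0.008\,\mu$. We may assume $z>0$, so that $\kappa=k-d$ with $d\ge1$. Rung $k$ is within budget but not affordable, so $D_k<0\le\delta$, which implies $\ell_k(z)<G(z)$. With $Y=\ln(z/w_k)$ we get
\[w_k(Y-1)\ \le\ \ell_k(z)\ <\ G(z)\ \le\ w_\kappa(Y+3d)\ =\ w_k\big(e^{-3d}Y+r_d\big).\]
Since $e^{-3d}\le0.05$ and $r_d\le0.15$, this rules out $Y\ge2$. Thus $G(z)\le(2+3d)w_\kappa$. For $d=1$ this is at most $5w_K$. For $d\ge2$ it is at most $8e^{-6}w_k\le8e^{-7}\mu<0.008\,\mu$. The claim follows.

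Now sum~\eqref{eq:gain} over the bidders, take expectations, and apply~\eqref{eq:opt} and Lemma~\ref{lem:ladder}(c). The numbers $\mu_i$ are not random and sum to $0.8\,\LW$, so
\[5.61\sum_i\E[w_{K_i}]\ \ge\ (0.13-0.008)\cdot0.8\,\LW\ =\ 0.0976\,\LW.\]
The expected revenue is therefore at least $\frac38\cdot0.99\cdot\frac{0.0976}{5.61}\,\LW\ge\LW/160$.
\end{proof}

\subsection{Doing Without Coins}

A bidder who enforces her ROI constraint only on average over the ladders might overpay in some draws and make up for it in others. Theorem~\ref{thm:main} does not cover her. A deterministic auction leaves no room for this, and one score auction achieves a logarithmic factor.

\begin{proposition}\label{prop:det}
With throttling and time-sharing, there is a deterministic truthful auction for $n\ge8$ value maximizers without budgets whose welfare and revenue are at least $\OPT/(21\ln n)$.
\end{proposition}
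\begin{proof}
Let $\varepsilon=1/\ln n\le1/2$ and $\alpha=1-\varepsilon$. Run the score auction over $\Delta(\Out)$ with $g_i(z)=z^\alpha$ for every $i$. The proof of Theorem~\ref{thm:truthful} applies unchanged, since all the maxima are attained.

Ignore bidders whose valuations are identically zero. Let $z_j=v_j(x^*)$, where $x^*$ is the chosen point, and let $\Phi=\sum_jz_j^\alpha$. Every $z_j$ is positive, because $z^\alpha$ has infinite slope at $0$. For every $x$, first-order optimality and concavity give, respectively,
\[\sum_jz_j^{\alpha-1}v_j(x)\le\Phi\qquad\text{and}\qquad v_j(x)^\alpha\le\varepsilon z_j^\alpha+\alpha z_j^{\alpha-1}v_j(x).\]
Together these imply $\sum_{j\ne i}v_j(x)^\alpha\le\Phi-\varepsilon z_i^\alpha$, so $\delta_i\ge\varepsilon z_i^\alpha$. Using $\varepsilon\ln(1/\varepsilon)\le\alpha$, we obtain $t_i\ge\varepsilon^{1/\alpha}z_i\ge\varepsilon z_i/e$.

Subadditivity of $z^\alpha$ gives $\Phi\ge\OPT^\alpha$. By the power mean inequality,
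\[\sum_iz_i\ \ge\ n^{-\varepsilon/\alpha}\,\Phi^{1/\alpha}\ \ge\ e^{-2}\,\OPT.\]
Welfare and revenue are thus at least $0.99\,\OPT/(e^3\ln n)\ge\OPT/(21\ln n)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Truthful auctions for value maximizers do not need a single parameter, or any structure on valuations, to come within a constant factor of the first best. It is enough that the seller can throttle. GSP and VCG both have a part in the resulting auction. GSP prices, paid in money, keep bidders from overstating their values. VCG externalities, paid in traffic, keep them from hiding values.

Three questions remain. The best ratio without budgets lies between $1/16$ and $12/13$, and we have not tried to optimize either bound. Our auctions need exact optimization, and we do not know for which succinctly described markets a constant is possible in polynomial time. Finally, we do not know whether the logarithm in Proposition~\ref{prop:det} can be removed.

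\end{document}
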